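\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{quest}[thm]{Question}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\tr}{tr}

\title{An Eyring--Kramers Law for\\ Noisy Moving-Average Iteration}
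\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long noisy moving-average iteration stays near a stable fixed point when the window width $m$ tends to infinity. The noise is assumed to be bounded and of Gibbs type. This covers all $\{0,1\}$-valued iterations with a $C^2$ success probability in $(0,1)$, and logit dynamics with a symmetric interaction. For a start in a nondegenerate well with nondegenerate saddles, the escape time is shown to be asymptotically exponential, and its rate is found including the prefactor. The prefactor contains the growth rate of linear moving-average iteration at the saddles. The law is proved for every deterministic order of overwriting the memory with delays $O(m)$, that is, for every such scan order of a mean-field Gibbs sampler. Among these orders the cyclic one, which gives the moving average, is asymptotically the fastest. It beats the uniformly random order by an explicit factor between $1$ and $2$.
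\end{abstract}

\section{Introduction}

Averaging is the usual way to run a fixed-point iteration when the map can only be evaluated with noise. Suppose that a query at $y\in\bbR^d$ returns a random vector with mean $f(y)$. If the next query is the average of all earlier answers, as in Mann's scheme \cite{Man53}, or an exponentially weighted average of them, we are in the setting of stochastic approximation \cite{Bor23}. If only the last $m$ answers are kept, we obtain \emph{noisy moving-average iteration}
\begin{equation}\label{eq:A}
 x_{k+1}=f\Bigl(\frac1m\sum_{j=0}^{m-1}x_{k-j}\Bigr)+\text{noise}.\tag{A}
\end{equation}
Epperlein and Wirth \cite{EW26}, motivated by the distributed optimization scheme of \cite{WSY19}, analysed \eqref{eq:A} for a linear map $A$ without noise. They wrote it as the iteration of a block companion matrix $\calM_m(A)$ and computed its region of stability. Even as $m\to\infty$, this region does not fill the half-plane of stability of $\dot y=Ay-y$. They close by asking about the noisy iteration for large windows.

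With a fixed window the noise never dies out. The average lingers near a stable fixed point and eventually leaves it, and the length $\tau$ of this stay is the basic quantity of the long-term behaviour. We find its law for bounded noise \emph{of Gibbs type} (Definition~\ref{def:model}). For such noise the fixed points of $f$ are the critical points of a free energy $G$. Suppose the iteration starts in a nondegenerate well of $G$ with bottom $y_0$ and a single nondegenerate lowest saddle $z$. Let $a>1$ be the unstable eigenvalue of $Df(z)$. We show that $\lambda\tau$ converges in law to a standard exponential variable, where
\begin{equation}\label{eq:EK}
 \lambda=\frac{\log\rho(\calM_m(a))}{2\pi}\,
 \sqrt{\frac{\det(I-Df(y_0))}{|\det(I-Df(z))|}}\;
 e^{-(m+1)(G(z)-G(y_0))+r_m}.\tag{EK}
\end{equation}
Here $\rho$ is the spectral radius and $r_m$ is an explicit bounded term. So the linear theory of \cite{EW26} also governs the rare transitions of the nonlinear noisy system. Moreover, $m\log\rho(\calM_m(a))$ converges to the positive solution $s(a)$ of
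\begin{equation}\label{eq:s}
 s=a\,(1-e^{-s}).
\end{equation}

We prove more than \eqref{eq:EK}. Think of a memory with $m+1$ slots. At each step one slot is overwritten by the answer to the average of the others. Overwriting the slots cyclically gives \eqref{eq:A}. For noise of Gibbs type, an order of overwriting is the same as a scan order of the Gibbs sampler of a mean-field spin system. Theorem~\ref{thm:main} gives the escape law for \emph{every} deterministic order that visits each slot once in $O(m)$ steps, periodic or not. The order enters only through the growth of the noise-free linear iteration run in that order. It follows that no such order is asymptotically faster than the cyclic one (Corollary~\ref{cor:optimal}). For the uniformly random order, $s(a)$ is replaced by $a-1$ (Theorem~\ref{thm:random}), and
\[
 1<\frac{s(a)}{a-1}<2 .
\]

Formulas like \eqref{eq:EK} go back to Eyring and Kramers \cite{Kra40}. For reversible mean-field dynamics they were proved by Bovier, Eckhoff, Gayrard and Klein \cite{BEGK01}, and we claim no novelty for the form of the random-order result. For non-reversible diffusions and random walks in a fixed dimension see \cite{BR16,LS18,LM20,LeS22}. The closest work on spin systems is \cite{LS16}, where the magnetization of a non-reversible mean-field Potts model is itself a Markov chain. In \eqref{eq:A} it is not: the state is the whole window, whose dimension tends to infinity. That memory should enter a reaction rate through an unstable characteristic root was predicted, for a Langevin equation with memory friction, by Grote and Hynes \cite{GH80}. The stationary law of a binary sequence driven by its own moving average was used by Pinsky \cite{Pin16}.

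The comparison of systematic and random scans is an old problem, see \cite{Dia13}. For Gaussian targets it reduces to linear algebra \cite{RS97}. For general targets the spectral gaps agree up to polynomial factors \cite{CLM23,GM24}, and polynomial differences in mixing time do occur \cite{HDMR16}. Such bounds can identify the exponent in \eqref{eq:EK} but not the prefactor. We know of no earlier Eyring--Kramers law for a deterministic scan order.

Our proof tests the survival probability against an error function of a linear reaction coordinate. This device is due to Kramers and is central in \cite{LS18,LM20,LeS22}. The new point is that the residual of the noise-free linear iteration provides a time-dependent reaction coordinate for an arbitrary order, and that the increments of its energy are the flux over the saddle. The remaining estimates tolerate polynomial losses. They come from the Efron--Stein inequality and from a comparison of products of projections in the spirit of \cite{CLM23,GM24}.

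We fix notation in Section~\ref{sec:notation}, and describe the model and the main theorem in Section~\ref{sec:model}. Section~\ref{sec:linear} treats the linear iteration. Sections~\ref{sec:saddle} and~\ref{sec:flux} compute the flux over a saddle, and Section~\ref{sec:proof} completes the proof. Orders are compared in Section~\ref{sec:orders}, and Section~\ref{sec:conclusion} lists open questions. Auxiliary estimates are collected in Appendix~\ref{sec:estimates}.

\section{Notation}\label{sec:notation}

Throughout, $N=m+1$ and $L=\log N$, and limits are taken as $N\to\infty$. Euclidean norms are written $|\cdot|$. The mean of $X=(X_1,\dots,X_N)$ is $\overline X$, and time indices of such vectors are superscripts. A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$. Positive constants $c,C$ may change from line to line. They, and all error terms in the proofs, are uniform in the time $k$ and in the order of overwriting, given its delay bound.

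For $a>0$, the number $\rho(\calM_m(a))$ is the unique positive root of $t^m=\frac am\sum_{j=0}^{m-1}t^j$, by \cite[Section~6]{EW26} and the Perron--Frobenius theorem.

\section{Noisy Moving-Average Iteration}\label{sec:model}

Let $\mu$ be a compactly supported probability measure on $\bbR^d$ whose support lies in no affine hyperplane. Let $K$ be the convex hull of the support, and put
\[
 \Lambda(\theta)=\log\int e^{\ip\theta x}\mu(dx),\qquad
 \mu_\theta(dx)=e^{\ip\theta x-\Lambda(\theta)}\mu(dx).
\]
The mean $\nabla\Lambda(\theta)$ of $\mu_\theta$ defines a diffeomorphism from $\bbR^d$ onto $\interior K$. We write $\mu^y$ for the measure $\mu_\theta$ with mean $y$. The Legendre transform $\Lambda^*$ is lower semicontinuous, smooth on $\interior K$ and infinite outside $K$. Given $\Phi\in C^3(\bbR^d)$, define
\[
 f=\nabla\Lambda\circ\nabla\Phi,\qquad G=\Lambda^*-\Phi .
\]
The fixed points of $f$ are the critical points of $G$ in $\interior K$. If $y$ is one and $\Sigma$ is the covariance of $\mu^y$, then
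\[
 A_y:=Df(y)=\Sigma\,\nabla^2\Phi(y),\qquad \nabla^2G(y)=\Sigma^{-1}(I-A_y).
\]
So $A_y$ has real spectrum, and the index of $y$ is the number of eigenvalues above $1$. The region of stability of \cite{EW26} meets the real axis in $(-m,1)$. Hence, for large $m$, the nondegenerate minima of $G$ are exactly the fixed points with a stable linearized moving-average iteration.

\begin{defn}[Noise of Gibbs type]\label{def:model}
Let $R_N$ be symmetric Borel functions on $(\operatorname{supp}\mu)^N$ with $|R_N|\le C$, which change by at most $C/N$ when one argument is changed. Put
\[
 \Pi(dX)=\exp\bigl(N\Phi(\overline X)+R_N(X)\bigr)\,\mu^{\otimes N}(dX).
\]
An \emph{order} is a sequence $(i_k)_{k\ge0}$ in $\{1,\dots,N\}$. It has \emph{delay bound} $J\in\bbN$ if any $JN$ consecutive terms contain every slot. The \emph{noisy iteration} $(X^k)$ obtains $X^{k+1}$ from $X^k$ by redrawing slot $i_k$ from its conditional law under $\Pi$ given the other slots.
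\end{defn}

If $y$ is the average of the other $m$ slots, Taylor's formula shows that the new entry has law
\begin{equation}\label{eq:cond}
 \bigl(1+O(1/N)\bigr)\,\mu_{\nabla\Phi(y)}(dx),
\end{equation}
and so its mean is $f(y)+O(1/N)$. For the \emph{cyclic order} $1,2,\dots,N,1,2,\dots$ the other slots hold the last $m$ entries, and the successive entries satisfy \eqref{eq:A}. We set $\overline R_N(y)=\int R_N\,d(\mu^y)^{\otimes N}$. In the next two examples the error in \eqref{eq:cond} vanishes.

\begin{exam}[Binary noise]\label{ex:binary}\upshape
Let $f:[0,1]\to(0,1)$ be any $C^2$ function. Let the new entry be $1$ with probability $f(y)$ and $0$ otherwise. Take $\mu$ uniform on $\{0,1\}$ and $\Phi(y)=\int_0^y\log\frac f{1-f}$, extended to $\bbR$. With $S=\sum_iX_i$ put
\[
 R_N(X)=\sum_{j=0}^{S-1}\Phi'(j/m)-N\Phi(S/N).
\]
If the other slots sum to $j$, the conditional odds of a $1$ are $e^{\Phi'(j/m)}$, as required. Raising $S$ from $j$ to $j+1$ changes $R_N$ by $\frac1N(\frac jN-\frac12)\Phi''(\frac jN)+O(N^{-2})$. Hence $R_N$ is admissible and $\overline R_N(y)\to\int_0^y(t-\frac12)\Phi''(t)\,dt$.
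\end{exam}

\begin{exam}[Logit noise]\label{ex:logit}\upshape
Let $B$ be a symmetric matrix and let the new entry have law $\mu_{By}$. This is the conditional law for the weight $\exp(\frac1m\sum_{i<j}\ip{X_i}{BX_j})$. Thus $\Phi(y)=\frac12\ip y{By}$ and
\[
 R_N(X)=\frac N{2m}\Bigl(\ip{\overline X}{B\overline X}-\frac1N\sum_i\ip{X_i}{BX_i}\Bigr).
\]
At a fixed point, $\overline R_N(y)\to-\frac12\tr A_y$. The Curie--Weiss model and its Potts and $O(n)$ versions are of this form.
\end{exam}

\begin{defn}[Nondegenerate well]\label{def:well}
Let $D\subseteq\bbR^d$ be bounded and open, with $h:=\min_{\partial D}G<\infty$. We call $D$ a \emph{nondegenerate well} if the following hold.
\begin{enumerate}[(W1)]
\item $G$ has a unique minimizer $y_0$ on $\overline D$. It lies in $D\cap\interior K$, and $\nabla^2G(y_0)$ is positive definite.
\item The set $\calZ$ of minimizers of $G$ on $\partial D$ is a finite subset of $\interior K$. Each $z\in\calZ$ is a nondegenerate critical point of index one, and $G(y)\ge h+c|y-z|^2$ for $y\in\partial D$ near $z$.
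\item For each $z\in\calZ$, the eigenvalue $a_z>1$ of $A_z$ has an eigenvector $e_z$ with the following property. For small $t>0$, the point $z+te_z$ is outside $\overline D$, and $z-te_z$ is in the component of $y_0$ in $\{y\in\interior K\mid G(y)<h\}$.
\end{enumerate}
\end{defn}

The component in (W3) misses $\partial D$, so it lies in $D$. We put $\Delta=h-G(y_0)>0$ and
\begin{equation}\label{eq:kappa}
 \kappa_z=\frac1{2\pi}\sqrt{\frac{\det(I-A_{y_0})}{|\det(I-A_z)|}}\;
 \exp\bigl(-N\Delta+\overline R_N(z)-\overline R_N(y_0)\bigr).
\end{equation}
A visit to a saddle is often followed by a return. We therefore let the escape happen slightly beyond it:
\[
 \tau=\min\{k\ge0\mid\overline{X^k}\notin D_\delta\},\qquad D_\delta=\{y\mid\dist(y,D)\le\delta\}.
\]

Finally we define the linear iteration belonging to an order and to $a>1$. Let $Y^0=(1,\dots,1)\in\bbR^N$. Obtain $Y^{k+1}$ from $Y^k$ by replacing entry $i_k$ by $\frac am\sum_{j\ne i_k}Y_j^k$. Put
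\[
 \Gamma_n(a)=\log\overline{Y^n}.
\]

\begin{thm}[Eyring--Kramers law for an arbitrary order]\label{thm:main}
Let the noise be of Gibbs type and let $D$ be a nondegenerate well. For every sufficiently small $\delta>0$ there is $c_0>0$ such that the following holds. Assume that the law of $X^0$ is, up to $o(1)$ in total variation, bounded by $e^{c_0N}\Pi(\,\cdot\mid\overline X\in D)$. Fix $J$, and choose for each $N$ an order with delay bound $J$. Then
\[
 \lim_{N\to\infty}\ \sup_{n\ge0}\ \Bigl|\bbP(\tau>n)-\exp\Bigl(-\sum_{z\in\calZ}\kappa_z\Gamma_n(a_z)\Bigr)\Bigr|=0 .
\]
\end{thm}

The hypothesis on $X^0$ allows independent entries of law $\mu^y$ for any $y$ in a fixed neighbourhood of $y_0$. This follows from \eqref{eq:constant-tilt} and Lemma~\ref{lem:mass} below. No assumption is made on the landscape outside $D_\delta$.

\section{The Linear Iteration}\label{sec:linear}

Fix $a>1$ and an order. Define the sum, the residual, the step and the energy of $Y^k$ by
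\[
 S_k=\sum_jY_j^k,\qquad \beta_j^k=\frac am\sum_{i\ne j}Y_i^k-Y_j^k,\qquad
 b_k=\beta^k_{i_k},\qquad \varrho_k^2=\ip{\beta^k}{Y^k}.
\]
Step $k$ adds $b_k$ to entry $i_k$ of $Y^k$. Therefore
\begin{equation}\label{eq:beta}
 \beta^0_j=a-1,\qquad \beta^{k+1}_{i_k}=0,\qquad
 \beta_j^{k+1}=\beta_j^k+\frac amb_k\quad(j\ne i_k).
\end{equation}
So $\beta^k\ge0$ and $Y^k$ is nondecreasing in $k$. The definition of $\beta^k$ then gives
\begin{equation}\label{eq:entries}
 \beta_j^k+Y_j^k\le\frac amS_k,\qquad \sum_j\beta_j^k=(a-1)S_k,\qquad S_{k+1}\le\Bigl(1+\frac am\Bigr)S_k .
\end{equation}
Also, with $i=i_k$,
\begin{equation}\label{eq:energy}
 \varrho_{k+1}^2=\sum_{j\ne i}\Bigl(\beta_j^k+\frac amb_k\Bigr)Y_j^k
 =\varrho_k^2-b_kY_i^k+b_k(b_k+Y_i^k)=\varrho_k^2+b_k^2 .
\end{equation}
We normalize by setting
\[
 \hat u^k=Y^k/\varrho_k,\qquad w^k=\beta^k/\varrho_k,\qquad\omega_k=b_k/\varrho_k .
\]
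Then $\ip{w^k}{\hat u^k}=1$ and $\varrho_{k+1}=\varrho_k\sqrt{1+\omega_k^2}$.

\begin{lem}[Uniform bounds]\label{lem:linear}
Let the order have delay bound $J$, let $N$ be large and let $k\ge JN$.
\begin{enumerate}[(a)]
\item The entries of $\hat u^k$ and $w^k$ lie in $[0,C/\sqrt N]$, and the mean of $\hat u^k$ is at least $c/\sqrt N$.
\item The distance of $\hat u^k$ from the constant vectors is at least $c$.
\item We have $ck/N-C\le\Gamma_k(a)\le Ck/N$ and
\[
 \sum_{l=JN}^{k-1}\frac{\omega_l^2}2=\bigl(1+O(1/N)\bigr)\Gamma_k(a)+O(1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Every slot is overwritten between the times $k-JN$ and $k$, and its residual does not decrease before this happens. By \eqref{eq:energy} and \eqref{eq:entries},
\begin{equation}\label{eq:gain}
 \varrho_k^2-\varrho_{k-JN}^2\ge|\beta^{k-JN}|^2\ge\frac{(a-1)^2}NS_{k-JN}^2\ge\frac cNS_k^2 .
\end{equation}
Also $\varrho_k^2\le\frac amS_k^2$. So $\varrho_k$ is of order $S_k/\sqrt N$, which gives (a).

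For (b), let $F$ consist of the $\lfloor\eps N\rfloor$ most recently overwritten slots. The slots outside $F$ have not changed since any $j\in F$ was last overwritten. Hence, for small $\eps$ and $j\in F$,
\[
 Y_j^k\ge\frac am\sum_{i\notin F}Y_i^k\ge\frac am\Bigl(1-\frac{a\eps N}m\Bigr)S_k\ge\frac{1+a}2\,\frac{S_k}N .
\]
Thus $\sum_j(Y_j^k-S_k/N)^2\ge cS_k^2/N$.

For (c), note that $\log(\varrho_k/\varrho_0)=\Gamma_k(a)+O(1)$. By \eqref{eq:gain} we have $\varrho_k\ge(1+c)\varrho_{k-JN}$, which gives the lower bound. The upper bound follows from \eqref{eq:entries}. Finally, $\sum_{l=JN}^{k-1}\frac12\log(1+\omega_l^2)=\log(\varrho_k/\varrho_{JN})$ and $\omega_l^2=O(1/N)$.
\end{proof}

The function $s\mapsto s/(1-e^{-s})$ increases from $1$ to $\infty$ on $(0,\infty)$, and lies strictly between $1+s/2$ and $1+s$. So \eqref{eq:s} has a unique positive solution, and
\begin{equation}\label{eq:sbounds}
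 a-1<s(a)<2(a-1).
\end{equation}

\begin{prop}[The cyclic order grows fastest]\label{prop:cyclic}
\leavevmode
\begin{enumerate}[(a)]
\item We have $N\log\rho(\calM_m(a))\to s(a)$. For the cyclic order, $\Gamma_n(a)=n\log\rho(\calM_m(a))+O(1)$ uniformly in $n$ and $N$.
\item For arbitrary orders, $\limsup N\Gamma_n(a)/n\le s(a)$ as $N\to\infty$ and $n/N\to\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Write $\rho(\calM_m(a))=e^{s_m/m}$. Then $\frac1m\sum_{j=1}^me^{-s_mj/m}=1/a$. The left side is a Riemann sum which decreases in $s_m$, so $s_m\to s(a)$. The geometric sequence with ratio $e^{s_m/m}$ solves the moving-average iteration, and its first $N$ terms lie in $[1,C]$. The iteration is linear and order preserving. Comparing $Y^n$ with this solution gives the second claim.

(b) Put $S_k^-=S_{l+1}$ if $l$ is the last time before $k$ with $i_l=i_k$. If there is no such time, put $S_k^-=1+m/a$. By \eqref{eq:beta}, $b_k=\frac am(S_k-S_k^-)$ in both cases. With $g_k=\log(S_k/S_k^-)$ we obtain
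\[
 \log\frac{S_{k+1}}{S_k}\le\frac{b_k}{S_k}=\frac am\bigl(1-e^{-g_k}\bigr).
\]
As $S_k$ is nondecreasing, the $g_k$ with $k<n$ that belong to one slot sum to at most $\log\frac{S_n}{1+m/a}\le\Gamma_n(a)+\log a$. Jensen's inequality now gives
\[
 \frac{N\Gamma_n(a)}n\le\frac{aN}m\Bigl(1-\exp\Bigl(-\frac{N(\Gamma_n(a)+\log a)}n\Bigr)\Bigr).
\]
Every limit point $\gamma$ of the left side satisfies $\gamma\le a(1-e^{-\gamma})$, so $\gamma\le s(a)$.
\end{proof}

\section{The Gibbs Measure near a Saddle}\label{sec:saddle}

From now on the hypotheses of Theorem~\ref{thm:main} are in force. We add a constant to $\Phi$ so that $h=0$, and we do not normalize $\Pi$. We take $\delta$ so small that $y_0$ is the unique minimizer of $G$ on $D_\delta$, which is possible by lower semicontinuity. One more smallness condition on $\delta$ appears in Lemma~\ref{lem:flat}.

Let $P_i$ be the conditional expectation under $\Pi$ given all slots except $i$. It is an orthogonal projection in $L^2(\Pi)$. For a function $v$ on the state space put
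\[
 \calD(v)=\sum_{i=1}^N\norm{v-P_iv}^2,\qquad
 \overline v=\int v\,d(\mu^{y_0})^{\otimes N},
\]
where $\norm\cdot$ is the norm of $L^2(\Pi)$. For $y$ in a compact subset of $\interior K$, Taylor's formula gives
\begin{equation}\label{eq:constant-tilt}
 \log\frac{d(\mu^y)^{\otimes N}}{d\Pi}
 =NG(y)+N\ip{\nabla G(y)}{\overline X-y}+O\bigl(N|\overline X-y|^2+1\bigr).
\end{equation}

Fix $z\in\calZ$ and a time $k\ge JN$. Choose affine coordinates in which $z=0$, the measure $\mu^z$ has covariance $I$, and $H:=\nabla^2\Phi(z)=A_z$ is diagonal. We arrange that the first basis vector $e_1$ is a positive multiple of $e_z$, so that $H_{11}=a:=a_z$. Let $\hat u$ and $w$ be the vectors $\hat u^k$ and $w^k$ for this value of $a$. We regard them as elements of $(\bbR^d)^N$ by multiplying their entries by $e_1$.

Let $E\subseteq(\bbR^d)^N$ be spanned by $\hat u$ and the constant vectors. It has dimension $d+1$ and contains $w$. By Lemma~\ref{lem:linear}(a) and (b), every $u\in E$ satisfies $\max_i|u_i|\le C|u|/\sqrt N$. On $E$ define
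\[
 V(u)=\frac1{\sqrt N}\sum_iu_i,\qquad \ell(u)=\ip wu,\qquad
 Q(u)=|u|^2-\frac1m\sum_{i\ne j}\ip{u_i}{Hu_j}.
\]
The symmetric operator of $Q$ acts as $I-H$ on the constant vectors, and as $1+a/m$ on their orthogonal complement in $E$. So it has exactly one negative eigenvalue, and $Q(u)\ge c|u|^2$ when $V_1(u)=0$. By the definition of $\beta^k$, this operator maps $\hat u$ to $-w$. Writing $u^\perp=u-\ell(u)\hat u$, we obtain
\begin{equation}\label{eq:split}
 Q(u)=-\ell(u)^2+Q(u^\perp),\qquad Q(u^\perp)\ge c|u^\perp|^2 .
\end{equation}
Here positivity follows from Sylvester's law of inertia. It is uniform by compactness, since $|\hat u|\le C$ and the eigenvalues stay away from $0$ and $\infty$. Passing to linear coordinates $(r,x)$ in which $\ell=r$ and $Q=-r^2+|x|^2$ gives, for integrable $F$,
\begin{equation}\label{eq:gauss}
 \int_EF(\ell(u))\,e^{-Q(u^\perp)/2}\frac{du}{(2\pi)^{(d+1)/2}}
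 =\frac{1+o(1)}{\sqrt{2\pi|\det(I-A_z)|}}\int_\bbR F(r)\,dr .
\end{equation}

Let $U$ be the orthogonal projection of the state $X$ onto $E$. We write $V=V(U)=\sqrt N\,\overline X$ and $\ell=\ell(U)=\ip wX$, and define the box
\[
 B_z=\{X\mid|V|\le2L^2\}.
\]
For $u\in E$ let $\nu_u=\bigotimes_i\mu_{\nabla\Phi(z)+u_i}$. In particular $\nu_0=(\mu^z)^{\otimes N}$.

\begin{lem}[Local form of the Gibbs measure]\label{lem:local}
\leavevmode
\begin{enumerate}[(a)]
\item If $|u|\le2L^3$, then uniformly on $\{|U|\le L^3\}$,
\[
 \frac{d\Pi}{d\nu_u}=\exp\Bigl(-\frac{Q(U)}2+\frac{|U-u|^2}2+R_N+o(1)\Bigr).
\]
\item We have $\Pi(B_z)\le e^{CL^4}$, and $\Pi(B_z\cap\{|U|>L^3\})$ is negligible.
\item For Borel $F:E\to[0,1]$ we have, up to a negligible term,
\[
 \int_{B_z}F(U)\,d\Pi\le C\sum_q\sup_q\bigl(Fe^{-Q/2}\bigr).
\]
The sum runs over the cubes $q$ of a unit grid in $E$ that meet $\{|u|\le L^3\}$.
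\end{enumerate}
\end{lem}

\begin{proof}
Since $G(z)=0$ and $\nabla G(z)=0$, expanding $\Phi$ and $\Lambda$ gives
\begin{align*}
 \log\frac{d\Pi}{d\nu_0}&=\tfrac12\ip V{HV}+R_N+O\bigl(|V|^3/\sqrt N\bigr),\\
 \log\frac{d\nu_u}{d\nu_0}&=\ip uU-\tfrac12|u|^2+O\bigl(|u|^3/\sqrt N\bigr).
\end{align*}
As $\ip V{HV}=|U|^2-Q(U)+O(|U|^2/N)$, this proves (a). On $B_z$ the first density is at most $e^{CL^4}$. By Hoeffding's inequality, $\nu_0(|U|>L^3)\le e^{-cL^6}$. This proves (b). For (c), apply (a) on each cube with $u$ its centre.
\end{proof}

The next lemma is the only place where the connection between a saddle and the bottom of the well is used.

\begin{lem}[Values on the two sides of a saddle]\label{lem:flat}
Let $0\le v\le1$, let $v=0$ when $\overline X\notin D_\delta$, and let $\calD(v)\le N^4$. Then
\[
 \int|v-\overline v|^2\,d\nu_{-L\hat u}\qquad\text{and}\qquad\int v^2\,d\nu_{L\hat u}
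\]
are negligible, uniformly in $v$.
\end{lem}

\begin{proof}
Consider product measures $\nu=\bigotimes_i\mu_{\theta_i}$ with all $\theta_i$ in a fixed compact set. Call $\nu$ \emph{low} if $d\nu/d\Pi\le e^{-cL^2}$ outside a set of negligible $\nu$-measure. By Lemma~\ref{lem:variance}, $v$ has negligible variance under a low measure. Along a path of such measures,
\[
 \Bigl|\frac d{dt}\int v\,d\nu\Bigr|
 =\Bigl|\operatorname{Cov}_\nu\Bigl(v,\sum_i\ip{\dot\theta_i}{X_i}\Bigr)\Bigr|
 \le C\sqrt N\max_i|\dot\theta_i|\sqrt{\Var_\nu v}.
\]
So the mean of $v$ changes negligibly along a path of low measures of bounded length. We build such a path from $\nu_{\pm L\hat u}$ in three stages.

First move $u$ linearly from $\pm L\hat u$ to its projection onto the constant vectors. This decreases $Q$, so $Q(u)\le-L^2$ and $|u|\le CL$ along the way. By Hoeffding's inequality, $|U-u|\le L^{2/3}$ outside a set of negligible $\nu_u$-measure. Where this bound holds, Lemma~\ref{lem:local}(a) gives $\log(d\nu_u/d\Pi)\le-L^2/2+CL^{5/3}$. So these measures are low. The stage ends with all $\theta_i$ equal to $\nabla\Phi(z)\pm te_1$, where $t\ge cL/\sqrt N$ by Lemma~\ref{lem:linear}(a).

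Second, increase $t$ up to a small constant $t_0$. The common mean is $y=z\pm te_1+O(t^2)$, so $G(y)\le-ct^2$ and $|\nabla G(y)|\le Ct$. Outside a negligible set we have $|\overline X-y|\le L^{2/3}/\sqrt N$. Then \eqref{eq:constant-tilt} is at most $-cNt^2+C\sqrt N\,tL^{2/3}+CL^{4/3}\le-cL^2$.

Third, move $y$ along a fixed piecewise smooth path in $\interior K\cap\{G<0\}$. The measures $(\mu^y)^{\otimes N}$ are low by \eqref{eq:constant-tilt}. For small $t_0$, a segment takes us to $z\pm t_0e_1$. For the negative sign, (W3) lets us continue to $y_0$, where $v$ has mean $\overline v$. For the positive sign we stop, and we require $\delta<\dist(z+t_0e_1,D)$. Then $v$ vanishes outside a set of negligible measure.
\end{proof}

\section{The Flux over the Saddles}\label{sec:flux}

Let $g$ be the standard normal density. Fix a smooth nonincreasing function $\eta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
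\[
 \chi(r)=\eta(|r|-L),\qquad \psi(r)=c_L\int_r^\infty g\chi,\qquad c_L=\Bigl(\int_\bbR g\chi\Bigr)^{-1}=1+o(1).
\]
Then $\psi=1$ on $(-\infty,-L-1]$ and $\psi=0$ on $[L+1,\infty)$. Moreover,
\begin{equation}\label{eq:ode}
 \psi''(r)+r\psi'(r)=-c_Lg(r)\chi'(r).
\end{equation}
Write $\ell_{z,k}$ and $\omega_{z,k}$ for the quantities $\ell$ and $\omega_k$ belonging to the saddle $z$ and the time $k$. The boxes $B_z$ are disjoint for large $N$. For $k\ge JN$ we define the test function
\[
 \varphi_k(X)=\begin{cases}\psi(\ell_{z,k})&\text{if }X\in B_z,\ z\in\calZ,\\
 \one_D(\overline X)&\text{otherwise.}\end{cases}
\]

\begin{lem}[The two definitions match]\label{lem:match}
The set of $X\in B_z$ with $|V|\ge L^2$ and $\varphi_k(X)\ne\one_D(\overline X)$ has negligible $\Pi$-measure.
\end{lem}

\begin{proof}
Let $\eps>0$ be small. By Lemma~\ref{lem:local}(c) we may discard the set where $Q(U)\ge\eps L^4$. On the rest, \eqref{eq:split} and $|U|\ge|V|\ge L^2$ give $|\ell|\ge cL^2$, with $c$ independent of $\eps$. So $\psi(\ell)$ is $1$ for $\ell<0$ and $0$ for $\ell>0$.

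On the segment $u_t=\ell\hat u+tU^\perp$, $0\le t\le1$, we have $Q(u_t)<\eps L^4$ and $|u_t|\ge cL^2$. Hence $V_1(u_t)$ does not vanish. Since $V_1(\hat u)>0$, the numbers $V_1$ and $\ell$ have the same sign.

Finally, $\ip V{(I-H)V}\le Q(U)<\eps L^4$, which forces $|V_1|\ge cL^2$. On the segment from $\overline X$ to $z+V_1e_1/\sqrt N$ we thus have $NG(y)\le\eps L^4$ and $N|y-z|^2\ge cL^4$. By (W2) the segment misses $\partial D$. By (W3), $\overline X\in D$ if and only if $V_1<0$.
\end{proof}

Put
\[
 Z=\Pi(\overline X\in D),\qquad \sigma_k=\sum_{z\in\calZ}\kappa_z\frac{\omega_{z,k}^2}2 .
\]
By Lemma~\ref{lem:mass}, $Z$ is of order $e^{N\Delta}$, and $Z\sigma_k=O(1/N)$.

\begin{prop}[Flux in one step]\label{prop:flux}
Let $k\ge JN$ and $0\le v\le1$. Then
\[
 \mathcal F_k(v):=\int v\,(\varphi_{k+1}-P_{i_k}\varphi_k)\,d\Pi=O(1/N).
\]
If $v$ satisfies the hypotheses of Lemma~\ref{lem:flat}, then
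\[
 \mathcal F_k(v)=Z\sigma_k\bigl(\overline v+o(1)\bigr)+O(N^{-6/5}).
\]
\end{prop}

\begin{proof}
Write $i=i_k$ and $B_z'=\{|V|\le\frac32L^2\}$. Let $X'$ be the state obtained from $X$ by redrawing slot $i$.

\emph{Outside the boxes.} Suppose $X$ lies in no $B_z'$. Then $X'$ satisfies $|V|\ge L^2$ for every saddle. So $\varphi_{k+1}(X)=\varphi_k(X')$ unless $X$ or $X'$ is in an exceptional set of Lemma~\ref{lem:match}, or $\overline X$ is within $C/N$ of $\partial D$. These events have negligible measure by the invariance of $\Pi$ and Lemma~\ref{lem:mass}(a).

\emph{Inside a box.} Let $X\in B_z'$, so that $X'\in B_z$. Let $t_j$ be the first coordinate of $X_j$, and put
\[
 \omega=\omega_{z,k},\qquad \ell^\circ=\sum_{j\ne i}w_j^kt_j,\qquad \hat t=\frac am\sum_{j\ne i}t_j=O(L^2/\sqrt N).
\]
By \eqref{eq:cond}, the redrawn coordinate $t_i'$ has mean $\hat t+O(L^4/N)$ and second moment $1+O(L^2/\sqrt N)$. By \eqref{eq:beta} and \eqref{eq:energy},
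\[
 \ell_{z,k}(X')=\ell^\circ+\omega t_i',\qquad
 \ell:=\ell_{z,k+1}(X)=\frac{\ell^\circ+\omega\hat t}{\sqrt{1+\omega^2}} .
\]
If $|\ell^\circ|>L+2$, then $\psi$ takes the same value at these two points. Otherwise we expand around $\ell^\circ$, using $\omega=O(N^{-1/2})$ and $|\psi^{(j)}|\le CL^{j-1}g$ for $j=1,2,3$. Up to errors $O(L^CN^{-3/2})g(\ell)$ this gives
\begin{align*}
 P_i\varphi_k&=\psi(\ell^\circ)+\omega\hat t\,\psi'(\ell^\circ)+\tfrac12\omega^2\psi''(\ell^\circ),\\
 \varphi_{k+1}&=\psi(\ell^\circ)+\omega\hat t\,\psi'(\ell^\circ)-\tfrac12\omega^2\ell^\circ\psi'(\ell^\circ).
\end{align*}
The terms with $\hat t$ cancel. By \eqref{eq:ode},
\begin{equation}\label{eq:generator}
 \varphi_{k+1}-P_i\varphi_k=\frac{\omega^2}2c_L\,g(\ell)\chi'(\ell)+O(L^CN^{-3/2})\,g(\ell)\one_{|\ell|\le L+3}.
\end{equation}
We use Section~\ref{sec:saddle} at time $k+1$. By \eqref{eq:split},
\begin{equation}\label{eq:cancel}
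 g(\ell)e^{-Q(U)/2}=(2\pi)^{-1/2}e^{-Q(U^\perp)/2}.
\end{equation}
So Lemma~\ref{lem:local}(c) shows that the error in \eqref{eq:generator} integrates to $O(N^{-6/5})$, and that $\int_{B_z}g(\ell)|\chi'(\ell)|\,d\Pi\le C$. This proves the first claim.

\emph{The main term.} The function $\chi'$ is supported on $[-L-1,-L]$ and $[L,L+1]$, where it integrates to $1$ and $-1$. Consider the first interval and put $u=-L\hat u$. By \eqref{eq:cancel} and Lemma~\ref{lem:local}(c), the contribution of $\{|U^\perp|>M\}$ to $\int_{B_z'}v\,g(\ell)\chi'(\ell)\,d\Pi$ is uniformly small when the constant $M$ is large. On the remaining set $U-u$ is bounded. There Lemma~\ref{lem:local}(a) turns the integral into the $\nu_u$-expectation of
\[
 (2\pi)^{-1/2}\,v\,\chi'(\ell)\exp\Bigl(-\frac{Q(U^\perp)}2+\frac{|U-u|^2}2+R_N+o(1)\Bigr).
\]
Apart from $v$ and $R_N$, this is a bounded function of $U-u$, and it belongs to a family that is equicontinuous on that set.

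Under $\nu_u$, the vector $U-u$ is a sum of independent terms of size $O(N^{-1/2})$, with mean $o(1)$ and covariance $I+o(1)$. So it is asymptotically standard normal. By Lemma~\ref{lem:flat}, $v-\overline v\to0$ in probability. By the bounded differences of $R_N$, its variance is $O(1/N)$, and its mean differs from $\overline R_N(z)$ by $O(\max_j|u_j|)=o(1)$. We let $N\to\infty$ and then $M\to\infty$. By \eqref{eq:gauss}, the first interval contributes
\[
 \frac{e^{\overline R_N(z)}}{2\pi\sqrt{|\det(I-A_z)|}}\bigl(\overline v+o(1)\bigr)=Z\kappa_z\bigl(\overline v+o(1)\bigr),
\]
where we used Lemma~\ref{lem:mass}(b). For the second interval the same argument applies with $u=L\hat u$. Now $v\to0$ in probability, so the contribution is $o(1)$. Summing \eqref{eq:generator} over the saddles proves the second claim.
\end{proof}

\section{Proof of the Eyring--Kramers Law}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
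Put $\Theta_n=\sum_z\kappa_z\Gamma_n(a_z)$. Let $c_1$ be the constant of Lemma~\ref{lem:well}, and take $c_0<\min\{c_1,\Delta/3\}$. We discard the $o(1)$ part of the initial law. Since every step preserves $\Pi$, the law of $X^k$ is then bounded by $e^{c_0N}\Pi/Z$ for all $k$.

\emph{Reduction.} The average can leave $D$ only from within distance $C/N$ of $\partial D$. By Lemma~\ref{lem:mass},
\begin{equation}\label{eq:early}
 \bbP\bigl(\overline{X^k}\notin D\text{ for some }k\le e^{2N\Delta/3}\bigr)\le CN^de^{(c_0-\Delta/3)N}\to0 .
\end{equation}
Also $\Theta_n\to0$ for $n\le e^{2N\Delta/3}$, so the theorem holds in this range. Next, $\bbP(\tau>n)$ is nonincreasing in $n$, while $\Theta_n$ increases to infinity in steps of size $o(1)$. It therefore suffices to treat $n>e^{2N\Delta/3}$ with $\Theta_n$ below an arbitrary fixed constant. For such $n$, Lemma~\ref{lem:linear}(c) gives $n\le CNZ$.

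\emph{Most times are good.} For $k\le n$ let
\[
 v_k(X)=\bbP\bigl(\overline{X^j}\in D_\delta\text{ for }k\le j\le n\mid X^k=X\bigr).
\]
Then $v_n=\one_{D_\delta}(\overline X)$ and $v_k=v_n\,P_{i_k}v_{k+1}$. So $v_k$ arises from $v_{k+1}$ by two orthogonal projections, and
\[
 d_k:=\norm{v_{k+1}-P_{i_k}v_{k+1}}^2+\norm{P_{i_k}v_{k+1}-v_k}^2=\norm{v_{k+1}}^2-\norm{v_k}^2 .
\]
Hence $\sum_kd_k\le\norm{v_n}^2\le2Z$. Let $k\le n-JN$ and let $j$ be a slot. There is $l\in[k,k+JN)$ with $i_l=j$. As $P_jv_k$ is the best approximation of $v_k$ in the range of $P_j$,
\[
 \norm{v_k-P_jv_k}\le\norm{v_k-P_jv_{l+1}}\le\sum_{l'=k}^{k+JN-1}\sqrt{2d_{l'}} .
\]
Squaring, and summing over $j$ and $k$, we obtain
\begin{equation}\label{eq:dirichlet}
 \sum_{k\le n-JN}\calD(v_k)\le CN^3Z .
\end{equation}
Call $k$ \emph{good} if $\calD(v_k)\le N^4$. At most $CZ/N$ times are not good. By \eqref{eq:dirichlet} there is also a time $k_1\in[JN,e^{3N\Delta/5}]$ with $\calD(v_{k_1})\le e^{N\Delta/2}$.

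\emph{A scalar recursion.} For $k_1\le k\le n$ put $p_k=Z^{-1}\int v_k\varphi_k\,d\Pi$. The function $\varphi_k$ equals $\one_D(\overline X)$ outside the boxes, and the boxes have measure $o(Z)$. Thus $p_n=1+o(1)$. By Lemma~\ref{lem:well},
\begin{equation}\label{eq:pk}
 p_k=\overline{v_k}+o(1)\qquad\text{if $k$ is good or $k=k_1$.}
\end{equation}
Since $\varphi_k$ vanishes when $\overline X\notin D_\delta$, and $P_{i_k}$ is self-adjoint, we have $p_{k+1}-p_k=\mathcal F_k(v_{k+1})/Z$. Write this as
\[
 p_k=(1-\sigma_k)p_{k+1}+\eps_k .
\]
By Proposition~\ref{prop:flux} and \eqref{eq:pk}, $\eps_k=o(\sigma_k)+O(N^{-6/5}/Z)$ if $k+1$ is good. In all cases $\eps_k=O(1/(NZ))$. By Lemma~\ref{lem:linear}(c), $\sum_{k=k_1}^{n-1}\sigma_k=\Theta_n+o(1)$, which is bounded. Together with $n\le CNZ$ and the bound on the number of times that are not good, this gives $\sum_k|\eps_k|=o(1)$. Therefore
\[
 p_{k_1}=p_n\prod_{k=k_1}^{n-1}(1-\sigma_k)+o(1)=e^{-\Theta_n}+o(1).
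\]

\emph{Conclusion.} By \eqref{eq:early}, $\bbP(\tau>n)$ differs by $o(1)$ from the expectation of $v_{k_1}(X^{k_1})$, and $\overline{X^{k_1}}\in D$ with probability $1-o(1)$. The law of $X^{k_1}$ is bounded by $e^{c_0N}\Pi/Z$, and $c_0<c_1$. So Lemma~\ref{lem:well} shows that this expectation is $\overline{v_{k_1}}+o(1)$. By \eqref{eq:pk} it equals $e^{-\Theta_n}+o(1)$.
\end{proof}

\section{Comparison of Orders}\label{sec:orders}

We keep the hypotheses of Theorem~\ref{thm:main} on the noise, the well and the initial law. Put
\[
 \lambda_{\mathrm{cyc}}=\frac1N\sum_{z\in\calZ}\kappa_z\,s(a_z),\qquad
 \lambda_{\mathrm{ran}}=\frac1N\sum_{z\in\calZ}\kappa_z\,(a_z-1).
\]

\begin{cor}[The moving average is the fastest order]\label{cor:optimal}
For the cyclic order, that is, for noisy moving-average iteration, $\lambda_{\mathrm{cyc}}\tau$ converges in law to a standard exponential variable. For any sequence of orders with a fixed delay bound and any $t>0$,
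\[
 \limsup_{N\to\infty}\bbP(\lambda_{\mathrm{cyc}}\tau\le t)\le1-e^{-t}.
\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:cyclic} with $n=\lfloor t/\lambda_{\mathrm{cyc}}\rfloor$.
\end{proof}

For a single saddle this is \eqref{eq:EK}, with $r_m=\overline R_N(z)-\overline R_N(y_0)$. Orders that run through a new permutation in every sweep have delay bound $2$, so they are covered as well. Independent uniform choices have no delay bound, but the proof adapts to them.

\begin{thm}[The random order]\label{thm:random}
Let the slots $i_k$ be independent, uniformly distributed and independent of $X^0$. Then $\lambda_{\mathrm{ran}}\tau$ converges in law to a standard exponential variable. Moreover,
\[
 1<\min_z\frac{s(a_z)}{a_z-1}\le\frac{\lambda_{\mathrm{cyc}}}{\lambda_{\mathrm{ran}}}\le\max_z\frac{s(a_z)}{a_z-1}<2 .
\]
\end{thm}

\begin{proof}
The inequalities follow from \eqref{eq:sbounds}. For the limit law, replace $P_{i_k}$ by $P=\frac1N\sum_iP_i$ and take $J=1$. At a saddle use the constant vectors $\hat u=((a-1)N)^{-1/2}(1,\dots,1)$ and $w=(a-1)\hat u$. Now $E$ consists of the constant vectors and has dimension $d$. The operator of $Q$ still maps $\hat u$ to $-w$, and $\ip w{\hat u}=1$. So \eqref{eq:split}, \eqref{eq:gauss} (with $d$ in place of $d+1$) and Lemmas~\ref{lem:local}, \ref{lem:flat} and~\ref{lem:match} hold with the same proofs. The test function $\varphi$ no longer depends on time. Two steps have to be redone.

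The first is \eqref{eq:generator}. In $B_z'$ the increment of $\ell$ is $\sqrt{(a-1)/N}\,(t_i'-t_i)$ with $i$ uniform. Its mean is $(a-1)\ell/N+O(L^4N^{-3/2})$, and its second moment is
\[
 \frac{a-1}N\Bigl(1+\frac1N\sum_jt_j^2+O(L^2/\sqrt N)\Bigr).
\]
We have $|\frac1N\sum_jt_j^2-1|\le N^{-1/4}$ outside a set of $\nu_0$-measure $e^{-c\sqrt N}$. Inside $B_z$ this set is negligible for $\Pi$, since $d\Pi/d\nu_0\le e^{CL^4}$ there. So \eqref{eq:generator} holds off a negligible set, with $(a-1)/N$ in place of $\omega^2/2$ and with $N^{-5/4}$ in place of $N^{-3/2}$. Proposition~\ref{prop:flux} follows with $\sigma_k=\lambda_{\mathrm{ran}}$.

The second is \eqref{eq:dirichlet}. As $0\le P\le I$,
\[
 \norm{v_{k+1}}^2-\norm{v_k}^2\ge\ip{v_{k+1}}{(I-P^2)v_{k+1}}\ge\ip{v_{k+1}}{(I-P)v_{k+1}}=\frac{\calD(v_{k+1})}N .
\]
Summing over $k$ gives \eqref{eq:dirichlet}. The rest of Section~\ref{sec:proof} applies with $\Theta_n=n\lambda_{\mathrm{ran}}$.
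\end{proof}

\begin{exam}[The Curie--Weiss model]\upshape
Let the entries be $\pm1$ with mean $f(y)=\tanh(ay)$, where $a>1$. This is Example~\ref{ex:logit} with $\mu$ uniform and $B=a$. Let $y_0$ be the positive fixed point and $D=(0,2)$, so that $z=0$. Then $\Delta=ay_0^2/2-\Lambda^*(y_0)$ and
\[
 \lambda_{\mathrm{cyc}}=(1+o(1))\,\frac{s(a)}{2\pi N}\sqrt{\frac{1-a(1-y_0^2)}{a-1}}\;e^{-ay_0^2/2}\,e^{-N\Delta}.
\]
The gain $s(a)/(a-1)$ of the systematic scan over the random scan tends to $2$ as $a\downarrow1$ and to $1$ as $a\to\infty$. For $a=2$ it is about $1.594$.
\end{exam}

\section{Conclusion}\label{sec:conclusion}

For noise of Gibbs type we have found the escape law of moving-average iteration from a nondegenerate well in the limit of large windows. The exponent is the same for all orders with a fixed delay bound. The prefactor is the growth rate of the linear iteration at the saddles, times a factor that does not depend on the order, and the moving average maximizes it.

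Our theorems concern convergence in law and make no statement about the mean of $\tau$. They rely on the Gibbs structure. In particular, they do not cover additive noise with a general map $f$, where complex eigenvalues and the full stability region of \cite{EW26} come into play.

\begin{quest}
For noise that is not of Gibbs type, how does the exponent of the escape time depend on the order?
\end{quest}

For the Mann iteration with a slowly growing window $m_k$, our rate suggests a sharp threshold near $m_k=\Delta^{-1}\log k$. We have not proved this.

\begin{quest}
Let $m_k$ increase slowly to infinity. Does the iteration leave the well almost surely if and only if $\sum_ke^{-\Delta m_k}/m_k=\infty$?
\end{quest}

\begin{thebibliography}{HDMR16}\small
\bibitem[BEGK01]{BEGK01} A.~Bovier, M.~Eckhoff, V.~Gayrard, M.~Klein. Metastability in stochastic dynamics of disordered mean-field models. \emph{Probab. Theory Related Fields} 119 (2001).
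\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bor23]{Bor23} V.~S.~Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. 2nd ed., Springer, 2023.
\bibitem[BR16]{BR16} F.~Bouchet, J.~Reygner. Generalisation of the Eyring--Kramers transition rate formula to irreversible diffusion processes. \emph{Ann. Henri Poincar\'e} 17 (2016).
\bibitem[C\L M23]{CLM23} I.~Chlebicka, K.~\L atuszy\'nski, B.~Miasojedow. Solidarity of Gibbs samplers: the spectral gap. Preprint, 2023.
\bibitem[Dia13]{Dia13} P.~Diaconis. Some things we've learned (about Markov chain Monte Carlo). \emph{Bernoulli} 19 (2013).
\bibitem[EW26]{EW26} J.~Epperlein, F.~Wirth. Moving-average iteration of linear maps. arXiv:2609.21442, 2026.
\bibitem[GH80]{GH80} R.~F.~Grote, J.~T.~Hynes. The stable states picture of chemical reactions.~II. \emph{J. Chem. Phys.} 73 (1980).
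\bibitem[GM24]{GM24} J.~Gaitonde, E.~Mossel. Comparison theorems for the mixing times of systematic and random scan dynamics. Preprint, 2024.
\bibitem[HDMR16]{HDMR16} B.~He, C.~De~Sa, I.~Mitliagkas, C.~R\'e. Scan order in Gibbs sampling: models in which it matters and bounds on how much. \emph{Adv. Neural Inf. Process. Syst.} 29 (2016).
\bibitem[Kra40]{Kra40} H.~A.~Kramers. Brownian motion in a field of force and the diffusion model of chemical reactions. \emph{Physica} 7 (1940).
\bibitem[LeS22]{LeS22} J.~Lee, I.~Seo. Non-reversible metastable diffusions with Gibbs invariant measure I: Eyring--Kramers formula. \emph{Probab. Theory Related Fields} 182 (2022).
\bibitem[LM20]{LM20} D.~Le~Peutrec, L.~Michel. Sharp spectral asymptotics for nonreversible metastable diffusion processes. \emph{Probab. Math. Phys.} 1 (2020).
\bibitem[LS16]{LS16} C.~Landim, I.~Seo. Metastability of non-reversible, mean-field Potts model with three spins. \emph{J. Stat. Phys.} 165 (2016).
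\bibitem[LS18]{LS18} C.~Landim, I.~Seo. Metastability of nonreversible random walks in a potential field and the Eyring--Kramers transition rate formula. \emph{Comm. Pure Appl. Math.} 71 (2018).
\bibitem[Man53]{Man53} W.~R.~Mann. Mean value methods in iteration. \emph{Proc. Amer. Math. Soc.} 4 (1953).
\bibitem[Pin16]{Pin16} R.~G.~Pinsky. The speed of a random walk excited by its recent history. \emph{Adv. in Appl. Probab.} 48 (2016).
\bibitem[RS97]{RS97} G.~O.~Roberts, S.~K.~Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. Roy. Statist. Soc. Ser. B} 59 (1997).
\bibitem[WSY+19]{WSY19} F.~Wirth, S.~St\"udli, J.~Y.~Yu, M.~Corless, R.~Shorten. Nonhomogeneous place-dependent Markov chains, unsynchronised AIMD, and optimisation. \emph{J. ACM} 66 (2019).
\end{thebibliography}

\appendix
\section{Auxiliary Estimates}\label{sec:estimates}

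We keep the conventions of Section~\ref{sec:saddle}, in particular $h=0$. For a closed cube $q$, Markov's inequality and the minimax theorem give the Chernoff bound $\mu^{\otimes N}(\overline X\in q)\le\exp(-N\min_q\Lambda^*)$. We cover $K$ by cubes of side $1/N$, on each of which $N\Phi$ varies by $O(1)$. For every Borel set $F$ this yields
\begin{equation}\label{eq:chernoff}
 \Pi(\overline X\in F)\le CN^d\exp\Bigl(-N\inf\bigl\{G(y)\mid\dist(y,F)\le\sqrt d/N\bigr\}\Bigr).
\end{equation}

\begin{lem}[Mass of the boundary and of the well]\label{lem:mass}
\leavevmode
\begin{enumerate}[(a)]
\item For fixed $C_1$, the set $\calL=\{\dist(\overline X,\partial D)\le C_1/N\}$ satisfies $\Pi(\calL)\le CN^d$. For fixed $c_2>0$, the part of $\calL$ where $\dist(\overline X,\calZ)\ge c_2L^2/\sqrt N$ has negligible measure.
\item Both $Z=\Pi(\overline X\in D)$ and $\Pi(\overline X\in D_\delta)$ are equal to
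\[
 (1+o(1))\,\det(I-A_{y_0})^{-1/2}\exp\bigl(N\Delta+\overline R_N(y_0)\bigr).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $y$ be within $O(1/N)$ of $\partial D$. Away from $\calZ$, lower semicontinuity gives $G(y)\ge c$ for large $N$. Near $z\in\calZ$, smoothness and (W2) give $G(y)\ge c|y-z|^2-C/N$. Now apply \eqref{eq:chernoff}.

(b) Choose coordinates in which $\mu^{y_0}$ has covariance $I$, and put $V=\sqrt N(\overline X-y_0)$ and $H=A_{y_0}$. By \eqref{eq:chernoff} and (W1), the part of $\{\overline X\in D_\delta\}$ where $|V|>L$ has measure $o(e^{N\Delta})$. On $\{|V|\le L\}$, the density of $\Pi$ with respect to $(\mu^{y_0})^{\otimes N}$ is
\[
 \exp\bigl(N\Delta+\tfrac12\ip V{HV}+R_N+o(1)\bigr).
\]
We tilt as in Lemma~\ref{lem:local}(c), with $E$ the constant vectors. This bounds the measure of a unit cube of values of $V$ by $Ce^{N\Delta}\sup e^{-\ip V{(I-H)V}/2}$. As $I-H$ is positive definite, large values of $|V|$ contribute uniformly little. For bounded $V$ we use the central limit theorem and $R_N-\overline R_N(y_0)\to0$ in probability. The Gaussian integral is $\det(I-H)^{-1/2}$.
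\end{proof}

\begin{lem}[Variance under a product measure]\label{lem:variance}
Let $\nu=\bigotimes_i\mu_{\theta_i}$ with all $\theta_i$ in a fixed compact set. Suppose that $d\nu/d\Pi\le\alpha$ on a set $\Omega$. Then for $0\le v\le1$,
\[
 \Var_\nu v\le C\alpha\,\calD(v)+N\nu(\Omega^c).
\]
\end{lem}

\begin{proof}
Let $X$ have law $\nu$, and let $X^{(i)}$ be $X$ with slot $i$ redrawn independently from $\mu_{\theta_i}$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM13} states that
\[
 \Var_\nu v\le\frac12\sum_i\mathbb E\bigl(v(X)-v(X^{(i)})\bigr)^2 .
\]
The event $X\notin\Omega$ contributes at most $N\nu(\Omega^c)$. On $\Omega$ we have $\nu\le\alpha\Pi$. By \eqref{eq:cond}, $\mu_{\theta_i}$ is at most $C$ times the conditional law of slot $i$ under $\Pi$. With $\Pi$ and this conditional law, the $i$th integral equals $2\norm{v-P_iv}^2$.
\end{proof}

\begin{lem}[Functions of small energy are constant in the well]\label{lem:well}
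There is $c_1>0$ such that, for large $N$, every $v$ with $0\le v\le1$ and $\calD(v)\le e^{N\Delta/2}$ satisfies
\[
 \int_{\{\overline X\in D_\delta\}}|v-\overline v|\,d\Pi\le e^{-c_1N}Z .
\]
\end{lem}

\begin{proof}
Let $\nu=(\mu^{y_0})^{\otimes N}$. By \eqref{eq:constant-tilt}, on $\Omega_r=\{|\overline X-y_0|\le r\}$ we have
\[
 \bigl|\log(d\Pi/d\nu)-N\Delta\bigr|\le Cr^2N+C .
\]
Choose $r$ with $Cr^2\le\Delta/4$. Lemma~\ref{lem:variance} with $\Omega=\Omega_r$, together with Hoeffding's inequality, gives $\Var_\nu v\le e^{-4\eps N}$ for some $\eps>0$. Now choose $r'$ with $Cr'^2\le\eps$. The integral over $\Omega_{r'}$ is at most $Ce^{N\Delta+\eps N}\sqrt{\Var_\nu v}\le Ce^{N(\Delta-\eps)}$. The rest of $\{\overline X\in D_\delta\}$ has measure at most $e^{N(\Delta-c)}$ by \eqref{eq:chernoff}, because $y_0$ is the unique minimizer of $G$ on $D_\delta$. Since $Z$ is of order $e^{N\Delta}$, the claim follows.
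\end{proof}

\end{document}
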